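# The Price of the Global $L^p$-Type Universal Approximation Property: A Sharp Depth Hierarchy for Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical universal approximation theorems control the error only against a finite measure. We determine what it costs a sigmoidal network to control it on all of $\mathbb R^d$. A non-zero tanh, logistic or arctan network in $L^p(\mathbb R^d)$ with $L\ge2$ hidden layers must have at least $2^{d^{1/(L-1)}-1}$ neurons, whatever its weights and skip connections. Conversely, one more layer and this many additional neurons, up to a factor $O(d+L)$, turn any local approximant into a global one. For tanh and logistic networks the same law holds for every measure with a moderate density, with $d$ replaced by an explicit integer that vanishes exactly for finite measures. It follows that approximating the Gaussian, or the indicator of a cube, takes $2^{(1+o(1))d^{1/(L-1)}}$ neurons at each fixed depth $L\ge 2$. Thus every additional layer gives a superpolynomial saving, and polynomial size first becomes possible at depth $(1+o(1))\log d/\log\log d$. ReLU, softplus and GELU networks approximate the cube with two hidden layers and $2d+1$ neurons. The lower bound combines the Ax–Schanuel theorem with a halving argument at infinity.

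*Keywords:* Universal Approximation, UAP Upgrading, Depth Separation, Unbounded Domains, Ax–Schanuel Theorem.

## 1 Introduction

The approximation theory of neural networks began with sigmoidal activation functions. Cybenko [2] and Hornik [7] showed that one hidden layer of such neurons is dense in $L^p_\mu$ for compactly supported, and then for arbitrary, finite measures $\mu$. Neufeld and Schmocker [12] extended this to activations of polynomial growth and to a range of weighted spaces.

A finite measure gives little weight to distant inputs. Kratsios and Zamanlooy [9] therefore distinguish the *local* $L^p$-universal approximation property (UAP), which concerns finite measures, from the *global* one, which concerns $\sigma$-finite measures. They show that any locally universal class becomes globally universal once its members may be multiplied by indicator functions of compact sets and added together. They call the resulting models *architopes*. The simplest architope is $HI_K$, where $H$ is a network and $K$ is a cube.

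ReLU networks can build such cut-offs themselves, and they are dense in $L^p(\mathbb R^d)$ [8, 11]. Sigmoidal networks behave differently. With one hidden layer they contain no non-zero element of $L^p(\mathbb R^d)$ when $d\ge2$ [13, 21], although they approximate every function in $C_0(\mathbb R^d)$ uniformly [18]. This leads to a quantitative form of the upgrading problem of [9].

**Problem 1.1 (The Price of UAP-Upgrading).** How many neurons and layers does a sigmoidal network need in order to pass from local to global approximation, without the help of indicator functions?

We answer this at every depth. For the Lebesgue measure and $L\ge2$ hidden layers, the price is
$$2^{\lceil d^{1/(L-1)}\rceil}\ \text{neurons},$$
up to a factor $O(d+L)$. The price is additive, and it does not depend on the target or on the accuracy.

The lower bound comes from a structural fact. A non-constant network with $s$ neurons and $L$ hidden layers keeps a fixed amount of oscillation along an entire linear subspace of codimension at most $(1+\log_2s)^{L-1}$. The network can be Lebesgue integrable only if that subspace is $\{0\}$.

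### Notation

Throughout, $1\le p<\infty$. We write $B$ for the closed unit ball of $\mathbb R^d$, $I_K$ for the indicator of a set $K$, and $\|\cdot\|$ for the norm of $L^p_\mu=L^p_\mu(\mathbb R^d,\mathbb R)$. A *cube* is a set $[-R,R]^d$ with $R>0$. Integrals over a linear subspace use its own Lebesgue measure, which for $\{0\}$ is the unit point mass.

### Contributions

Theorem 3.1 is the structural fact above, and Theorem 3.2 is the resulting lower bound. Theorem 3.3 is the matching construction. Corollary 3.4 combines them and solves Problem 1.1.

The first application is a sharp depth hierarchy (Corollary 3.6). Earlier separations compare one hidden layer with two [3, 4], or use rapidly oscillating targets [17]; see also [15] for a recent hierarchy for ReLU networks. For probability measures and well-behaved targets, lower bounds beyond a few layers run into open problems on threshold circuits [19]. With the Lebesgue measure we obtain the exact exponent at every depth, for unrestricted real weights, and the Gaussian serves as the target for all depths at once. The exponent is the one in Håstad's theorem on parity [6].

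The second application separates activation functions (Corollary 3.7). On bounded sets, sigmoidal networks emulate ReLU networks with three times the width and twice the depth [22]. In $L^p(\mathbb R^d)$, no emulation of constant depth and polynomial size exists.

Two ingredients come from earlier work. Our construction uses the product gate of Lin, Tegmark and Rolnick [10], arranged in a tree as in Rolnick and Tegmark [14]. The lower bounds proved in those papers concern one hidden layer. Our lower bound uses the linear independence of distinct neurons. For tanh this goes back to Sussmann [16], Fefferman [5], and Vlačić and Bölcskei [20]. We derive the form we need, which also covers arctan, from a theorem of Ax [1].

### Organization of Paper

Section 2 defines the networks, the measures and the two notions of complexity. Section 3 states the results and their applications, and Section 4 concludes. Appendix A states Ax's theorem, and Appendix B contains the proofs.

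## 2 Preliminaries

Unless stated otherwise, the activation $\sigma$ is $\tanh$, the logistic function, or $\arctan$.

**Definition 2.1 (Networks).** A network of *size* $s$ and *depth* $L$ consists of neurons $\nu=1,\dots,s$, each assigned to a layer $\ell(\nu)\in\{1,\dots,L\}$. Neuron $\nu$ has a *pre-activation*
$$g_\nu(x)=a_\nu\cdot x+h_\nu(x),\qquad a_\nu\in\mathbb R^d,\quad h_\nu\in V_{\ell(\nu)-1}.$$
Here $V_0$ is the space of constants, and
$$V_\ell=\operatorname{span}\bigl(\{1\}\cup\{\sigma\circ g_\nu:\ell(\nu)\le\ell\}\bigr).$$
The output is a function $F\in V_L$, which we also call a network.

Depth counts hidden layers, and layers may be empty. A neuron may read the input and all earlier layers, so ordinary multilayer perceptrons are a special case. Every function in $V_L$ is bounded and real-analytic. In particular, the function $g_\nu$ determines $a_\nu$, which we call its *linear part*.

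**Assumption 2.2 (Moderate Reference Measure).** The measure is $d\mu=w\,dx$, where $w:\mathbb R^d\to(0,\infty)$ is Borel and, for some $A\ge1$,
$$w(x+y)\le A\,w(x)\qquad(x\in\mathbb R^d,\ y\in B).$$

Iterating gives $w(x+y)\le A^{1+|y|}w(x)$ for all $y$. Polynomial and exponential growth and decay are all allowed.

### 2.1 How Far a Measure Is from Being Finite

**Definition 2.3 (Global Dimension).** The *global dimension* of $\mu$ is
$$\kappa(\mu)=\min\Bigl\{\operatorname{codim}E:\ E\subseteq\mathbb R^d\text{ is a linear subspace and }\int_Ew<\infty\Bigr\}.$$

**Example 2.4.**

1. $\kappa(\mu)=0$ exactly when $\mu$ is finite.
2. The Lebesgue measure has $\kappa(\mu)=d$.
3. If $w(x)=(1+|x|)^{-\alpha}$ with $0<\alpha\le d$, then $\kappa(\mu)=d+1-\lceil\alpha\rceil$.

From now on $\mu$ satisfies Assumption 2.2 and is infinite. We write $\kappa=\kappa(\mu)\ge1$ and, for $L\ge2$,
$$r=\bigl\lceil\kappa^{1/(L-1)}\bigr\rceil .$$

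### 2.2 Local and Global Complexity

**Definition 2.5.** Let $0\ne f\in L^p_\mu$ and $0<\varepsilon\le1$.

- $S_L(f,\varepsilon)$ is the least size of a network $F$ of depth $L$ with $\|f-F\|<\varepsilon\|f\|$.
- $S^{\rm tope}_L(f,\varepsilon)$ is the least size of a network $H$ of depth $L$ with $\|f-HI_K\|<\varepsilon\|f\|$ for some cube $K$.

The second quantity is the complexity when the cut-off is supplied for free. It is finite for all $L\ge1$ by the classical theorems [2, 7].

## 3 Main Results

### 3.1 Small Networks Cannot Decay

**Theorem 3.1 (Persistence Along a Subspace).** *Let $F$ be a non-constant network of size $s$ and depth $L$. There is a linear subspace $E\subseteq\mathbb R^d$ such that*
$$\operatorname{codim}E\le(1+\lfloor\log_2s\rfloor)^{L-1}
\qquad\text{and}\qquad
\inf_{y\in E,\ c\in\mathbb R}\ \int_B|F(x+y)-c|\,dx>0 .$$

The bound on the codimension depends neither on $d$ nor on the weights.

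**Theorem 3.2 (Lower Bound).** *If a non-zero network of size $s$ and depth $L$ belongs to $L^p_\mu$, then*
$$\kappa\le(1+\lfloor\log_2s\rfloor)^{L-1}.$$
*In particular, $L=1$ is impossible when $\kappa\ge2$, and $s\ge2^{r-1}$ when $L\ge2$.*

Below this size, every non-zero network is at infinite distance from every target in $L^p_\mu$.

### 3.2 The Upgrade Inside the Model Class

For the upper bounds we take $\mu$ to be the Lebesgue measure if $\sigma=\arctan$. The other two activations need no such restriction.

**Theorem 3.3 (Upper Bound).** *Let $L\ge2$, let $H$ be a network of size $s$ and depth $L-1$, and let $K$ be a cube. Then $HI_K$ is a limit in $L^p_\mu$ of networks of depth $L$ and size at most*
$$s+4d+(\kappa+L)2^r .$$

**Corollary 3.4 (The Price of UAP-Upgrading).** *For all $L\ge2$, $0\ne f\in L^p_\mu$ and $0<\varepsilon\le1$,*
$$\max\bigl\{S^{\rm tope}_L(f,\varepsilon),\,2^{r-1}\bigr\}\ \le\ S_L(f,\varepsilon)\ \le\ S^{\rm tope}_{L-1}(f,\varepsilon)+4d+(\kappa+L)2^r .$$
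*In particular, networks with two hidden layers are dense in $L^p_\mu$.*

**Remark 3.5 (Scope).** The lower bound uses the infinite mass of $\mu$, which forces exact cancellations at infinity. It gives no lower bound for probability measures or for Boolean circuits. For outputs in $\mathbb R^D$, it applies to each non-zero coordinate.

### 3.3 Applications

In this subsection $\mu$ is the Lebesgue measure, so $r=\lceil d^{1/(L-1)}\rceil$.

#### 3.3.1 A Sharp Depth Hierarchy

**Corollary 3.6.** *Let $f(x)=e^{-|x|^2}$ or $f=I_{[-1,1]^d}$. For $2\le L\le d$ and $0<\varepsilon\le1$,*
$$2^{r-1}\le S_L(f,\varepsilon)\le 2d\,2^r+6d^3\varepsilon^{-2}.$$
*Hence*
$$\log_2S_L(f,\varepsilon)=d^{1/(L-1)}+O\bigl(\log(d/\varepsilon)\bigr).$$
*For fixed $\varepsilon$ and $d\to\infty$, this has two consequences.*

1. *For each fixed $L\ge2$, no polynomial in $S_{L+1}(f,\varepsilon)$ bounds $S_L(f,\varepsilon)$.*
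2. *For each fixed $C>3$, the least $L$ with $S_L(f,\varepsilon)\le d^C$ is $(1+o(1))\log d/\log\log d$.*

The upper bound is attained by ordinary multilayer perceptrons, while the lower bound allows skip connections.

#### 3.3.2 Rectifiers Against Sigmoids

Call a continuous function $\psi:\mathbb R\to\mathbb R$ a *rectifier* if $|\psi(t)-\max\{t,0\}|\le Ce^{-c|t|}$ for some $C,c>0$. ReLU, softplus, SiLU and GELU are rectifiers.

**Corollary 3.7.** *For every rectifier $\psi$, the function $I_{[-1,1]^d}$ is a limit in $L^p(\mathbb R^d)$ of $\psi$-networks of depth $2$ and size $2d+1$. No sigmoidal network of depth $L\ge2$ and size below $2^{r-1}$ approximates it better than the zero function does.*

Softplus, SiLU and GELU are analytic. So analyticity, which drives the qualitative gap studied in [9], does not explain this one.

#### 3.3.3 Densities and Decaying Outputs

**Corollary 3.8.** *A non-zero network of depth $L\ge2$ has size at least $2^{r-1}$ if it is a probability density, if it is square-integrable, or if it tends to zero at infinity.*

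## 4 Conclusion

The indicator function in an architope is worth about $2^{\kappa^{1/(L-1)}}$ sigmoidal neurons. This cost disappears for finite measures and is largest for measures such as the Lebesgue measure. It yields a superpolynomial separation between any two consecutive depths, and a superpolynomial separation between sigmoids and rectifiers at every fixed depth.

The proof of the lower bound applies to any odd analytic activation that has finite limits at $\pm\infty$ and satisfies Lemma B.1. We do not know whether the same bound holds for every analytic sigmoid.

# Appendix

## A Background

The lower bound relies on one external result. Functions are called *independent modulo constants* if no non-trivial rational linear combination of them is constant.

**Theorem A.1 (Ax [1, Theorem 3]).** *Let $u_1,\dots,u_N$ be complex-valued real-analytic functions on $\mathbb R^d$ that are independent modulo constants. Let $\rho$ be the generic rank of the matrix $(\partial u_i/\partial x_j)$. Then the field*
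$$\mathbb C(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})$$
*has transcendence degree at least $N+\rho$ over $\mathbb C$.*

This is Ax's theorem for the field of quotients of real-analytic functions on $\mathbb R^d$, with the derivations $\partial/\partial x_j$.

## B Proofs

The logistic function equals $\frac12(1+\tanh(t/2))$, so it produces the same networks as $\tanh$, with the same size and depth. We may therefore assume that $\sigma$ is $\tanh$ or $\arctan$. Both are odd and have finite limits $\sigma(\pm\infty)$.

### B.1 Technical Lemmas for the Lower Bound

**Lemma B.1 (Distinct Neurons Are Independent).** *Let $g_1,\dots,g_n$ be some of the pre-activations of a network. Suppose that they are non-constant and that $g_j\ne\pm g_k$ for $j\ne k$. Then $1,\sigma(g_1),\dots,\sigma(g_n)$ are linearly independent.*

*Proof for $\tanh$.* Consider the rational span of $x_1,\dots,x_d$ and of all the pre-activations of the network. Choose $u_1,\dots,u_N$ in this span forming a basis modulo constants. After dividing them by a common integer, every pre-activation has the form
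$$g_\nu=\alpha_\nu\cdot u+b_\nu,\qquad \alpha_\nu\in\mathbb Z^N,\ b_\nu\in\mathbb R .$$
Put $z_i=e^{u_i}$. Each $\tanh g_\nu$ is a rational function of $z=(z_1,\dots,z_N)$. By Definition 2.1, every $g_\nu$ then lies in $\mathbb C(x,z)$, and so does every $u_i$.

The Jacobian of $u$ has rank $d$. By Theorem A.1, the field $\mathbb C(x,z)$ has transcendence degree at least $N+d$. Hence $z_1,\dots,z_N$ are algebraically independent.

A relation $c_0+\sum_jc_j\tanh g_j=0$ is therefore an identity of rational functions in $z$. It remains true after substituting $z_i=e^{t\xi_i}$ for any $\xi\in\mathbb R^N$, which gives
$$c_0+\sum_{j=1}^nc_j\tanh(m_jt+b_j)=0\quad(t\in\mathbb R),\qquad m_j=\alpha_j\cdot\xi. \tag{1}$$
By hypothesis $\alpha_j\ne0$, and $(\alpha_j,b_j)\ne\pm(\alpha_k,b_k)$ for $j\ne k$. For generic $\xi$ the same holds with $m_j$ in place of $\alpha_j$. By oddness we may assume that all $m_j>0$ and that the pairs $(m_j,b_j)$ are distinct.

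Suppose that $c_j\ne0$ for some $j\ge1$, and choose such a $j$ with $m_j$ maximal. The $j$-th term of (1) has a pole at $t=(-b_j+i\pi/2)/m_j$. The poles of a term with $m_k<m_j$ are farther from the real axis. The poles of another term with $m_k=m_j$ have a different real part. So this pole does not cancel, contradicting the meromorphic continuation of (1). Thus all the coefficients vanish.

*Proof for $\arctan$.* Put $\theta_\nu=\arctan g_\nu$, so that
$$e^{2i\theta_\nu}=\frac{1+ig_\nu}{1-ig_\nu}. \tag{2}$$
Let $\vartheta=(\vartheta_1,\dots,\vartheta_N)$ be any maximal subfamily of the $\theta_\nu$ that is independent modulo constants. Every $g_\nu$ is then a real affine function of $(x,\vartheta)$.

The $\vartheta_k$ are bounded, so $x_1,\dots,x_d,2i\vartheta_1,\dots,2i\vartheta_N$ are independent modulo constants. Their Jacobian has rank $d$. By (2), these functions and their exponentials lie in $\mathbb C(x,\vartheta,e^{x_1},\dots,e^{x_d})$. By Theorem A.1, this field has transcendence degree at least $N+2d$. Hence the entries of $(x,\vartheta)$ are algebraically independent.

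In the polynomial ring $\mathbb C[x,\vartheta]$, the $2n$ elements $1\pm ig_j$ have degree one. No two are proportional. Indeed, suppose that $1+ig=c(1+i\tilde g)$ with $g,\tilde g$ real and non-constant. The terms of degree one force $c\in\mathbb R$, and taking real parts then gives $c=1$.

By (2) and unique factorization, no non-trivial integer combination of $\theta_1,\dots,\theta_n$ is constant. We may therefore choose $\vartheta$ to contain $\theta_1,\dots,\theta_n$. These functions are then algebraically independent, which proves the claim. ∎

Now fix a network of size $s\ge1$ and depth $L$. A *drift in $E$* is a sequence $(y_n)$ in the subspace $E$ such that
$$\omega_\nu=\lim_n a_\nu\cdot y_n$$
exists in $[-\infty,\infty]$ for every neuron $\nu$. Every sequence in $E$ has a subsequence that is a drift.

**Lemma B.2 (Limits Along Drifts).** *For every drift and every $f\in V_L$, the limit $Tf(x)=\lim_nf(x+y_n)$ exists for all $x$. The map $T$ is linear and fixes constants. If $\omega_\nu$ is infinite, then $T\sigma(g_\nu)$ is constant. Otherwise*
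$$T\sigma(g_\nu)=\sigma(g_\nu^T),\qquad\text{where}\quad g_\nu^T(x)=a_\nu\cdot x+\omega_\nu+Th_\nu(x).$$
*The functions $g_\nu^T$ are the pre-activations of a network, and $Tf$ is an output of that network.*

*Proof.* Induct on the layer, using the continuity of $\sigma$ on $[-\infty,\infty]$. The new network is obtained by absorbing the neurons with infinite $\omega_\nu$ into the biases. ∎

We identify a drift with its map $T$, and we set $(-g_\nu)^T=-g_\nu^T$.

The next lemma is the core of the proof. It concerns subspaces of functions rather than single functions, because this stronger form is what lets the inductive step halve a set of neurons.

**Lemma B.3 (Halving).** *Put $q=1+\lfloor\log_2s\rfloor$. Let $1\le\ell\le L$, and let $U\subseteq V_\ell$ be a linear subspace containing a non-constant function. There are a subspace $E\subseteq\mathbb R^d$ of codimension at most $q^{\ell-1}$ and a non-zero linear functional $\lambda$ on $U$ with the following property:*

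*if $f\in U$ and $\lambda(f)\ne0$, then $Tf$ is non-constant for every drift $T$ in $E$.*

*Proof.* We induct on $\ell$.

Among the neurons in layers $1,\dots,\ell$, choose a maximal family whose pre-activations are non-constant and pairwise distinct up to sign. By oddness and Lemma B.1, their outputs together with $1$ form a basis of $V_\ell$. Let $J$ be the set of neurons in this family whose coordinate functional does not vanish identically on $U$. Then $1\le|J|\le s$. Put
$$P=\{\pm g_\nu:\nu\in J\}.$$

Say that $g=\pm g_\nu\in P$ *survives* a drift $T$ if $\omega_\nu$ is finite and $g^T$ is non-constant. Call a non-empty set $Q\subseteq P$ *$E$-isolated* if its elements have a common linear part and, for every drift $T$ in $E$:

- every $g\in Q$ survives $T$;
- $g^T\ne\tilde g^T$ whenever $g\in Q$ and $\tilde g\in P\setminus Q$ survives $T$.

We first find an isolated set and then shrink it to one element.

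*Step 1: an isolated set with at most $s$ elements.* Suppose that some element of $P$ has linear part $a\ne0$. This is always the case when $\ell=1$. Let $Q$ consist of the elements of $P$ with linear part $a$, and let $E=a^\perp$. For a drift $T$ in $E$ and $g\in Q$, the function $g^T$ is defined and has linear part $a$, so $g$ survives. Surviving elements outside $Q$ keep their different linear parts. Thus $Q$ is $E$-isolated, and $\operatorname{codim}E=1$.

Otherwise $\ell\ge2$ and $P\subseteq V_{\ell-1}$, and $g^T=Tg$ for all $g\in P$. Apply the inductive hypothesis to $\operatorname{span}P$. It gives a subspace $E$ of codimension at most $q^{\ell-2}$ and a functional $\lambda'$. Let
$$Q=\{g\in P:\lambda'(g)>0\}.$$
This set is non-empty because $\lambda'\ne0$ and $P=-P$. For $g\in Q$ and $\tilde g\in P\setminus Q$, we have $\lambda'(g)>0$ and $\lambda'(g-\tilde g)>0$. So $Tg$ and $Tg-T\tilde g$ are non-constant for every drift $T$ in $E$. Thus $Q$ is $E$-isolated.

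In both cases $Q$ contains at most one element of each pair $\pm g_\nu$, so $|Q|\le s$.

*Step 2: shrinking.* Let $Q$ be $E$-isolated with $|Q|\ge2$. Its elements have a common linear part, so for $g,\tilde g\in Q$ and every drift $T$ in $E$,
$$g-\tilde g\in V_{\ell-1},\qquad g^T-\tilde g^T=T(g-\tilde g). \tag{3}$$

Suppose that all these differences are constant, as is always the case when $\ell=1$. Then $T$ fixes them, so distinct elements of $Q$ stay distinct. Any one-element subset of $Q$ is then $E$-isolated, and we stop.

Otherwise, apply the inductive hypothesis to the span of the differences. It gives a subspace $E'$ of codimension at most $q^{\ell-2}$ and a functional $\lambda'$. Fix $g_0\in Q$. Since $\lambda'\ne0$, the map $g\mapsto\lambda'(g-g_0)$ takes at least two values on $Q$. Let $Q'$ be a smallest non-empty level set of this map, so that $|Q'|\le|Q|/2$.

If $g\in Q'$ and $\tilde g\in Q\setminus Q'$, then $\lambda'(g-\tilde g)\ne0$. By (3), $g^T\ne\tilde g^T$ for every drift $T$ in $E\cap E'$. Hence $Q'$ is $(E\cap E')$-isolated. Replace $(Q,E)$ by $(Q',E\cap E')$ and repeat.

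After at most $\lfloor\log_2s\rfloor=q-1$ halvings, we reach an $E$-isolated set whose only element is $g_\nu$ or $-g_\nu$, for some $\nu\in J$. If $\ell=1$, then $\operatorname{codim}E=1$. If $\ell\ge2$, then
$$\operatorname{codim}E\le q^{\ell-2}+(q-1)q^{\ell-2}=q^{\ell-1}.$$

*Step 3: the functional.* For $f=c_0+\sum_{j\in J}c_j\sigma(g_j)\in U$, set $\lambda(f)=c_\nu$. This functional is non-zero on $U$ by the definition of $J$.

Let $T$ be a drift in $E$. By Lemma B.2,
$$Tf=\text{constant}+\sum_{j\in J:\ g_j\text{ survives }T}c_j\,\sigma(g_j^T).$$
The index $\nu$ occurs in this sum, and $g_\nu^T\ne\pm g_j^T$ for every other index $j$ that occurs. After collecting terms whose pre-activations agree up to sign, the coefficient of $\sigma(g_\nu^T)$ is therefore still $c_\nu$. If $c_\nu\ne0$, then Lemma B.1, applied to the limit network, shows that $Tf$ is non-constant. ∎

### B.2 A Technical Lemma for the Upper Bound

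**Lemma B.4 (Product Tree).** *Let $L\ge2$, $r\ge1$ and $1\le k\le r^{L-1}$ be integers. For each $M\ge1$, suppose that a network provides functions $u_1^M,\dots,u_k^M,z^M\in V_1$ and $H\in V_{L-1}$. Assume that $0\le u_i^M\le1$ and that $H$ does not depend on $M$. By adding at most $(k+L)2^r$ neurons, one obtains networks $F_M$ of depth $L$ such that:*

1. *$|F_M|\le C\,u_1^M\cdots u_k^M$, with $C$ independent of $M$;*
2. *$F_M(x)\to H(x)u_1(x)\cdots u_k(x)$ at every $x$ where $z^M(x)\to0$ and $u_i^M(x)\to u_i(x)$ for all $i$;*
3. *$F_M(x)\to0$ at every $x$ where $z^M(x)\to\infty$.*

*Proof.* For $m\ge1$, the derivative $\sigma^{(m)}$ is bounded, vanishes at $\pm\infty$, and is non-zero at some point $b_m$. Define a *gate* with inputs $t\in\mathbb R^m$ and shift $z\in\mathbb R$ by
$$\Pi_M(t;z)=\frac{M^m}{\sigma^{(m)}(b_m)}\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\,\sigma\Bigl(b_m+z+\frac1M\sum_{i\in S}t_i\Bigr).$$
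It uses one layer of $2^m$ neurons. Applying the fundamental theorem of calculus in each variable gives
$$\Pi_M(t;z)=t_1\cdots t_m\int_{[0,1]^m}\frac{\sigma^{(m)}(b_m+z+\tau\cdot t/M)}{\sigma^{(m)}(b_m)}\,d\tau. \tag{4}$$
The integral is bounded uniformly in $t$, $z$ and $M$. As $M\to\infty$ with $t$ bounded, it tends to $1$ if $z\to0$, and to $0$ if $z\to\infty$.

Split $u_1^M,\dots,u_k^M$ into $\lceil k/r\rceil$ groups of at most $r$, and apply a gate to each group in layer $2$. Repeat this with the outputs in layers $3,\dots,L$. Layer $j+1$ then has $\lceil k/r^j\rceil$ gates, so layer $L$ has exactly one. Give this last gate $H$ as an additional input, and call its output $F_M$. Give one gate in layer $2$ the shift $z^M$, and all other gates the shift $0$.

Properties 1–3 follow by applying (4) at each gate.

There are at most $k+L-1$ gates. The last has at most $2^{r+1}$ neurons, and each of the others has at most $2^r$. The total is at most $(k+L)2^r$. ∎

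### B.3 Proofs of the Main Results

*Proof of Theorem 3.1.* Apply Lemma B.3 with $\ell=L$ and $U=\mathbb RF$. It gives a subspace $E$ of the stated codimension such that $TF$ is non-constant for every drift $T$ in $E$.

Suppose that $\int_B|F(x+y_n)-c_n|\,dx\to0$ for some $y_n\in E$ and $c_n\in\mathbb R$. Since $F$ is bounded, so is $(c_n)$. After passing to a subsequence, $(y_n)$ is a drift and $c_n\to c$. By bounded convergence, $TF=c$ almost everywhere on $B$. But $TF$ is real-analytic by Lemma B.2, so it is constant. This is a contradiction. ∎

*Proof of Theorem 3.2.* Let $F\in L^p_\mu$ be a non-zero network. It is non-constant because $\mu$ is infinite. Take $E$ from Theorem 3.1. By Hölder's inequality, there is $\delta>0$ with
$$\int_B|F(x+y)|^p\,dx\ge\delta\qquad(y\in E).$$
For $x\in B$ we have $w(y)\le A\,w(x+y)$. By Tonelli's theorem,
$$\delta\int_Ew(y)\,dy\le A\int_E\int_B|F(x+y)|^p\,w(x+y)\,dx\,dy\le A\,|E\cap B|\,\|F\|^p<\infty,$$
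where $|E\cap B|$ is the volume of the unit ball of $E$. Hence
$$\kappa\le\operatorname{codim}E\le(1+\lfloor\log_2s\rfloor)^{L-1}.$$
For $L\ge2$, the integer $1+\lfloor\log_2s\rfloor$ is therefore at least $r$, so $s\ge2^{r-1}$. ∎

*Proof of Theorem 3.3.* Let $K=[-R,R]^d$, and define the two-neuron bump
$$v_{M,R}(t)=\frac{\sigma(M(t+R))-\sigma(M(t-R))}{2\sigma(\infty)} .$$
It takes values in $(0,1)$ and tends to $I_{[-R,R]}(t)$ for $|t|\ne R$.

First let $\sigma=\tanh$. Writing $t_+=\max\{t,0\}$, we have
$$v_{M,R}(t)\le e^{-2M(|t|-R)_+}\quad(t\in\mathbb R),\qquad 1-v_{M,R}(t)\le2e^{-2M(R-|t|)}\quad(|t|<R). \tag{5}$$
Choose a subspace $E$ of codimension $\kappa$ with $\int_Ew<\infty$, and an orthonormal basis $e_1,\dots,e_\kappa$ of $E^\perp$. Put $R'=2\sqrt d\,R$ and
$$u_i^M(x)=v_{M,R'}(e_i\cdot x),\qquad z^M(x)=M\sum_{j=1}^d\bigl(1-v_{M,R}(x_j)\bigr).$$
These functions use $2\kappa+2d\le4d$ neurons in the first layer. Lemma B.4, with $k=\kappa$, gives networks $F_M$ of the stated size and depth.

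In the interior of $K$, we have $u_i^M\to1$ and $z^M\to0$ by (5). Outside $K$, we have $z^M\to\infty$. Hence $F_M\to HI_K$ almost everywhere.

Fix $M_0\ge1$ with $2M_0>\log A$. Write $x=y+\sum_it_ie_i$ with $y\in E$. For $M\ge M_0$,
$$|F_M(x)|^p\,w(x)\le C^p\,w(y)\,A^{1+|t|}\exp\Bigl(-2M_0\sum_{i=1}^\kappa(|t_i|-R')_+\Bigr).$$
The right side is integrable over $E\times\mathbb R^\kappa$. By dominated convergence, $F_M\to HI_K$ in $L^p_\mu$.

Now let $\sigma=\arctan$ and let $\mu$ be the Lebesgue measure. For $M\ge1$,
$$v_{M,R}(t)=\frac1\pi\int_{t-R}^{t+R}\frac{M\,d\tau}{1+M^2\tau^2}\le\frac{C_R}{1+t^2}. \tag{6}$$
Apply Lemma B.4 with $k=d$, $u_i^M(x)=v_{M,R}(x_i)$ and $z^M=0$. Then $F_M\to HI_K$ almost everywhere, and $|F_M|$ is dominated by a multiple of $\prod_i(1+x_i^2)^{-1}$. Dominated convergence again applies. ∎

*Proof of Corollary 3.4.* If $\|f-F\|<\varepsilon\|f\|$, then $F$ is a non-zero element of $L^p_\mu$. By Theorem 3.2, its size is at least $2^{r-1}$. Moreover, $FI_K\to F$ in $L^p_\mu$ as the cube $K$ grows, so $S_L^{\rm tope}\le S_L$. The upper bound follows from Theorem 3.3, because the inequalities in Definition 2.5 are strict. ∎

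### B.4 Proofs for the Applications

*Proof of Corollary 3.6.* The lower bound is part of Corollary 3.4. For the cube, the upper bound is Theorem 3.3 with $H=1$.

For the Gaussian, put $\phi(t)=e^{-t^2}$, $N=\lfloor2d^2\varepsilon^{-2}\rfloor+1$ and
$$\phi_N=\frac1N\sum_{j=1}^{N-1}I_{\{\phi>j/N\}},\qquad f_N(x)=\prod_{i=1}^d\phi_N(x_i).$$
Then $0\le\phi-\phi_N\le\min\{\phi,1/N\}\le\sqrt{\phi/N}$. Also $\|\sqrt\phi\|_{L^p(\mathbb R)}\le\sqrt2\,\|\phi\|_{L^p(\mathbb R)}$. Replacing one factor at a time gives
$$\|f-f_N\|\le d\sqrt{2/N}\,\|f\|<\varepsilon\|f\|.$$

Each set $\{\phi>j/N\}$ is an interval $(-R_j,R_j)$. Apply Lemma B.4 with $k=d$, $H=1$, $z^M=0$ and
$$u_i^M(x)=\frac1N\sum_{j=1}^{N-1}v_{M,R_j}(x_i).$$
By (5) or (6) and dominated convergence, $F_M\to f_N$ in $L^p(\mathbb R^d)$. The size of $F_M$ is at most
$$2dN+(d+L)2^r\le6d^3\varepsilon^{-2}+2d\,2^r .$$
In both constructions, each layer reads only the preceding one.

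The formula for $\log_2S_L$ and statement 1 follow at once. For statement 2, note that $L=1$ is excluded by Theorem 3.2. If $S_L\le d^C$, then $d^{1/(L-1)}\le1+C\log_2d$, so
$$L-1\ge\frac{\log d}{\log(1+C\log_2d)} .$$
Conversely, take $L-1=\lceil\log d/\log\log_2d\rceil$. Then $2^r\le2d$, so $S_L\le4d^2+6d^3\varepsilon^{-2}\le d^C$ for large $d$. ∎

*Proof of Corollary 3.7.* Define
$$F_M(x)=\frac1M\,\psi\Bigl(M-\sum_{i=1}^d\bigl[\psi(M^2(x_i-1))+\psi(M^2(-x_i-1))\bigr]\Bigr).$$
This is a $\psi$-network of depth $2$ and size $2d+1$. Put $\Delta(x)=\sum_i(|x_i|-1)_+$. The argument of the outer $\psi$ differs from $M-M^2\Delta(x)$ by at most $2dC$.

It follows that the $F_M$ are uniformly bounded and converge pointwise to $I_{[-1,1]^d}$. For large $M$ and $\Delta(x)\ge1$, the argument is at most $-\Delta(x)$, so $|F_M(x)|\le Ce^{-c\Delta(x)}$. Dominated convergence proves the first assertion. The second follows from Theorem 3.2. ∎

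*Proof of Corollary 3.8.* The first two cases are Theorem 3.2 with $p=1$ and $p=2$. If a non-zero network tends to zero at infinity, it is non-constant, and the subspace in Theorem 3.1 must be $\{0\}$. Hence $d\le(1+\lfloor\log_2s\rfloor)^{L-1}$, which gives $s\ge2^{r-1}$. ∎
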